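# A SHORT PROOF OF THE LOCAL-COMPUTATION THEOREM FOR CROSS-ENTROPY MINIMIZATION WITH MARGINAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Let $P$ and $Q$ be sets of marginal distributions of finitely many finite-valued variables. Suppose that $Q$ has a maximum-entropy extension $q$ and that some extension of $P$ is dominated by $q$. A theorem of Malvestuto states that the minimum cross-entropy extension of $P$ with respect to $q$ can be computed separately on each edge of an acyclic cover of the two schemes, provided that the separators are partial edges of the scheme of $P$ and the edges are closed in the scheme of $Q$. We give a short, self-contained proof in which zero probabilities are allowed. One decomposition statement, which follows from the nonnegativity of cross-entropy, is applied with three choices of the data. It replaces the factorization, refinement and collapsibility theorems on which the original proof depends. It also yields the companion results on consistency and relative consistency.

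*Keywords:* cross-entropy, acyclic hypergraph, closed set, collapsibility, probabilistic database

*Classification:* 94A17, 62H17

## 1. INTRODUCTION

A standard way of reconciling a prior distribution $q$ with a set $P$ of prescribed marginals is to choose the extension of $P$ that has minimum cross-entropy (MCE) with respect to $q$ [3]. Malvestuto [10] studied the case in which the prior is itself the maximum-entropy (ME) extension of a second set $Q$ of marginals. With the terminology recalled in Sections 2 and 3, his main result [10, Theorem 7.5] is the following.

> Let $P$ and $Q$ have schemes $\mathbf A$ and $\mathbf B$. Suppose that $Q$ has ME extension $q$ and that $P$ has MCE extension $p$ with respect to $q$. Take an acyclic cover of $\mathbf A\cup\mathbf B$ in which each separator is a partial edge of $\mathbf A$ and each edge is closed in $\mathbf B$. Then the marginal of $p$ on an edge $K$ of the cover solves the same problem for the projections of $P$ and $Q$ onto $K$.

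The same paper decomposes two decision problems in a similar way:

(*Consistency*) Does $P$ have an extension?

(*Relative consistency*) Does $P$ have an extension dominated by $q$?

We derive all three decompositions from one statement, Theorem 4.1. It says that, when the prior is Markov and the constraints fix the marginals on the separators, the product of the local minimizers is the global minimizer. Its proof is a direct comparison of values of the cross-entropy. The main theorem also requires two properties of the prior $q$, namely that it is Markov and that it collapses onto closed sets. Both are instances of Theorem 4.1 with the uniform prior, so no separate theory of ME extensions is needed. The only analytic facts used are that cross-entropy is nonnegative and that its minimizer exists and is unique.

**Related Work.** The only earlier proof of the full theorem that we know is the one in [10]. It writes $p/q$ as a product of potentials, sums out the variables outside $K$, and identifies the hypergraph of the resulting potentials. It quotes four theorems [10, Theorems 3.2–3.5]:

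- the refinement theorem for ME extensions;
- their closed form on acyclic schemes;
- Csiszár's factorization criterion [3], in both directions;
- the collapsibility theorem [1, 9].

Relative consistency is treated there by a separate argument, which quotes a fifth theorem, on joins of supports. The proof below assumes none of these. Avoiding potentials also avoids a difficulty with zero probabilities (Remark 6.3).

Our ingredients are classical. The product in Lemma 3.1 goes back to Vorob'ev [14, 15] and Kellerer [6]. Identity (2) is a form of the chain rule, and a two-set version of it for density operators appears in [8, Lemma 3.2]. The entropy formula behind it is used for optimization over tree decompositions in [13]. For the uniform prior, decompositions of this kind are familiar from graphical models [7, 12]. In entropic optimal transport, where the constraints concern single variables, optimal solutions on trees are cut and glued in the same spirit [2, 4, 5]. From [10] we take the observation that local solutions automatically agree on separators. Star-shaped decompositions like the one in Fact 2.2 occur in [1] and [10]. Our contribution is the reduction of the whole theorem, including the results it used to quote, to a single comparison.

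Sections 2 and 3 contain the definitions and three elementary facts. Section 4 proves the decomposition statement. Section 5 applies it to the two decision problems and Section 6 to the MCE extension problem. Section 7 concludes.

## 2. HYPERGRAPHS

A *hypergraph* on a finite set $X$ is a set $\mathbf A$ of nonempty sets, its *edges*, whose union is $X$. A *partial edge* is a nonempty subset of an edge. A hypergraph is *simple* if no edge contains another. A *cover* of $\mathbf A$ is a simple hypergraph on $X$ that has every edge of $\mathbf A$ as a partial edge.

Two distinct vertices are *adjacent* if some edge contains both, and connectivity refers to this adjacency relation. For $Y\subseteq X$, the *components* of $\mathbf A-Y$ are the maximal connected subsets of $X\setminus Y$. The set $Y$ *separates* two vertices if they lie in different components of $\mathbf A-Y$. A *separator* is a partial edge that separates some two connected vertices, while none of its proper subsets separates them.

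### 2.1. Acyclic hypergraphs

Let $(K_1,\dots,K_m)$ be a sequence of nonempty sets with union $X$. Its *overlaps* are
$$S_1=\emptyset,\qquad S_i=K_i\cap(K_1\cup\dots\cup K_{i-1})\quad(2\le i\le m).$$
It is a *running-intersection sequence* (an *RI sequence*, for short) if for each $i\ge2$ there is an index $j(i)<i$ with $S_i\subseteq K_{j(i)}$. A hypergraph is *acyclic* if its edges can be arranged in an RI sequence.

We say that an RI sequence *splits* $\mathbf A$ if every edge of $\mathbf A$ lies in some $K_i$ and every nonempty overlap is a partial edge of $\mathbf A$. This is the only combinatorial notion that the argument uses. The next two facts translate the hypotheses of [10] into it. The first is standard [11], and we prove it for completeness.

**Fact 2.1.** If the edges of a simple hypergraph $\mathbf K$ are arranged in an RI sequence, then every nonempty overlap is a separator of $\mathbf K$. Hence, if $\mathbf K$ is a cover of $\mathbf A$ whose separators are partial edges of $\mathbf A$, the sequence splits $\mathbf A$.

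*Proof.* Let $S_i\neq\emptyset$ and $j=j(i)$, so that $S_i=K_i\cap K_j$. Choose $a\in K_i\setminus K_j$ and $b\in K_j\setminus K_i$. Each vertex of $S_i$ is adjacent to both. So $a$ and $b$ are connected, and no proper subset of $S_i$ separates them.

Regard $j(\cdot)$ as the parent map of a tree on $\{1,\dots,m\}$. The indices of the edges containing a given vertex form a subtree, since each of them except the least has its parent among them. Let $U$ be the union of the edges indexed by $i$ and its descendants, and let $V$ be the union of the other edges. Then $U\cap V\subseteq K_i\cap K_j=S_i$. Every edge lies in $U$ or in $V$, so $S_i$ separates $a\in U$ from $b\in V$. □

### 2.2. Closed sets

Let $\mathbf B$ be a hypergraph on $X$. The *boundary* of a component $Z$ of $\mathbf B-Y$ consists of the vertices of $Y$ that have a neighbour in $Z$. The set $Y$ is *closed* in $\mathbf B$ if every nonempty boundary is a partial edge of $\mathbf B$.

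**Fact 2.2.** A nonempty set $Y$ that is closed in $\mathbf B$ is the first term of an RI sequence that splits $\mathbf B$.

*Proof.* Let $Z_1,\dots,Z_n$ ($n\ge0$) be the components of $\mathbf B-Y$, with boundaries $Y_1,\dots,Y_n$. Take the sequence $(Y,\ Z_1\cup Y_1,\ \dots,\ Z_n\cup Y_n)$. The overlap of $Z_h\cup Y_h$ is $Y_h$, which lies in $Y$ and is empty or a partial edge of $\mathbf B$. If an edge $B$ does not lie in $Y$, then $B\setminus Y$ lies in a single $Z_h$, and $B\cap Y\subseteq Y_h$. □

## 3. DISTRIBUTIONS

From now on, $X$ is a finite set of variables, each with finitely many values. For a distribution $r$ over $X$, we write $\|r\|$ for its support and $r[Y]$ for its marginal on $Y$, with $r[\emptyset]=1$. A function of the state of $Y$ is also read as a function of the state of $X$. We say that $r$ is *dominated* by a distribution $w$ if $\|r\|\subseteq\|w\|$. In that case $r[Y]$ is dominated by $w[Y]$ for every $Y$.

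The *entropy* of $r$, and its *cross-entropy* with respect to a dominating distribution $w$, are
$$\mathcal H(r)=-\sum_{x\in\|r\|}r(x)\log r(x),\qquad \mathcal D(r:w)=\sum_{x\in\|r\|}r(x)\log\frac{r(x)}{w(x)}.$$
The inequality $\log t\ge1-1/t$ gives $\mathcal D(r:w)\ge0$.

### 3.1. Extensions

A *probabilistic database* (a *pdb*) over $X$ with *scheme* $\mathbf A$ is a family $P=\{p_A:A\in\mathbf A\}$, where $\mathbf A$ is a hypergraph on $X$ and $p_A$ is a distribution over $A$. An *extension* of $P$ is a distribution $r$ over $X$ with $r[A]=p_A$ for all $A$. The *subdatabase* $P(Y)$ consists of the distributions $p_A[A\cap Y]$ with $A\cap Y\ne\emptyset$. Its extensions are the distributions over $Y$ that have all of these as marginals.

Let $E(P,w)$ be the set of extensions of $P$ dominated by $w$. We call $P$ *consistent* if it has an extension, and *$w$-consistent* if $E(P,w)\neq\emptyset$. The set $E(P,w)$ is compact and convex, and $\mathcal D(\cdot:w)$ is continuous and strictly convex on it. So, if $P$ is $w$-consistent, there is exactly one minimizer, the *$w$-MCE extension* of $P$.

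Let $u$ be the uniform distribution over $X$. Then $u$-consistency is just consistency. Since $\mathcal D(r:u)+\mathcal H(r)$ is constant, the $u$-MCE extension is the extension of largest entropy, the *ME extension*. The same holds over a subset $Y$, because $u[Y]$ is uniform.

### 3.2. Products

Fix an RI sequence $(K_1,\dots,K_m)$ with union $X$, and put $0/0=0$.

**Lemma 3.1.** Let $r_i$ be a distribution over $K_i$ $(1\le i\le m)$, and assume that $r_i[S_i]=r_{j(i)}[S_i]$ for $i\ge2$. Then the *product*
$$g=\prod_{i=1}^m\frac{r_i}{r_i[S_i]}\tag{1}$$
is a distribution over $X$ with $g[K_i]=r_i$ for all $i$. It is positive exactly where all the $r_i$ are positive.

*Proof.* The last assertion is clear from (1). For the first we use induction on $m$, the case $m=1$ being trivial. The first $m-1$ factors form a distribution $f$ over $K_1\cup\dots\cup K_{m-1}$ with marginals $r_1,\dots,r_{m-1}$. The variables shared by $f$ and $r_m$ are those of $S_m$, and
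$$f[S_m]=r_{j(m)}[S_m]=r_m[S_m].$$
Call this marginal $s$. Then $g=f\cdot(r_m/s)$, and both $f$ and $r_m$ vanish where $s$ does. Summing $g$ over the variables in $K_m\setminus S_m$ therefore gives $f$, and summing it over the variables outside $K_m$ gives $r_m$. □

For a distribution $r$ over $X$, let $r^*$ be the product of $r[K_1],\dots,r[K_m]$. It dominates $r$. We call $r$ *Markov* for the sequence if $r=r^*$. By Lemma 3.1, every product is Markov. So is $u$, because $u^*$ is a constant distribution.

## 4. DECOMPOSITION WITH A MARKOV PRIOR

**Theorem 4.1.** Let $(K_1,\dots,K_m)$ be an RI sequence that splits the scheme of a pdb $P$ over $X$, and let $w$ be Markov for this sequence. Then $P$ is $w$-consistent if and only if every $P(K_i)$ is $w[K_i]$-consistent. In that case, the $w$-MCE extension of $P$ is the product of the $w[K_i]$-MCE extensions of the $P(K_i)$, and so has these as its marginals.

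*Proof.* Write $E=E(P,w)$ and $E_i=E(P(K_i),w[K_i])$. For each $i$, choose an edge $A$ of the scheme with $S_i\subseteq A$, and put $s_i=p_A[S_i]$. Whenever $Y\supseteq S_i$, every extension of $P(Y)$ has marginal $s_i$ on $S_i$, because $S_i\subseteq A\cap Y$.

(*only if*) If $r\in E$, then $r[K_i]\in E_i$ for all $i$.

(*if*) Choose any $r_i\in E_i$. Since $r_i[S_i]=s_i=r_{j(i)}[S_i]$, Lemma 3.1 provides their product $g$. Each edge $A$ lies in some $K_i$, so $g[A]=r_i[A]=p_A$. Where $g$ is positive, so is every $r_i$, hence every $w[K_i]$, hence $w^*=w$. Thus $g\in E$.

(*minimality*) Let $r\in E$. Since $w=w^*$, on the support of $r$ we have
$$\frac rw=\frac r{r^*}\prod_{i=1}^m\frac{r[K_i]}{w[K_i]}\cdot\frac{w[S_i]}{s_i},$$
and all the quantities involved are positive there. Taking logarithms and averaging with respect to $r$ gives
$$\mathcal D(r:w)=\mathcal D(r:r^*)+\sum_{i=1}^m\mathcal D\big(r[K_i]:w[K_i]\big)-\sum_{i=1}^m\mathcal D\big(s_i:w[S_i]\big).\tag{2}$$
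The last sum does not depend on $r$. Now let $g\in E$ be the product of the local MCE extensions. At $r=g$, the nonnegative term $\mathcal D(r:r^*)$ vanishes, and the $i$-th term of the first sum takes its least value over $E_i$ for every $i$. Hence $g$ minimizes (2) over $E$. □

**Corollary 4.2.** Let $q$ be the ME extension of a consistent pdb $Q$ over $X$. If every edge of the scheme of $Q$ lies in a term of the RI sequence $(K_1,\dots,K_m)$, then $q$ is Markov for this sequence.

*Proof.* Every extension of $Q'=\{q[K_1],\dots,q[K_m]\}$ is an extension of $Q$, so $q$ is also the ME extension of $Q'$. The sequence splits the scheme of $Q'$, since $S_i\subseteq K_i$. By Theorem 4.1 for $Q'$ and $u$, the distribution $q$ is a product. □

## 5. THE CONSISTENCY AND RELATIVE-CONSISTENCY PROBLEMS

The next two results are Theorems 5.3 and 6.1 of [10]. In the second, $P$ need not be assumed consistent.

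**Theorem 5.1.** Let $P$ be a pdb with scheme $\mathbf A$, and suppose that $\mathbf K$ is an acyclic cover of $\mathbf A$ in which each separator is a partial edge of $\mathbf A$. Then $P$ is consistent if and only if $P(K)$ is consistent for all $K\in\mathbf K$.

*Proof.* Arrange $\mathbf K$ in an RI sequence. It splits $\mathbf A$ by Fact 2.1, so Theorem 4.1 applies with $w=u$. □

**Theorem 5.2.** Let $P$ and $Q$ be pdb's over $X$ with schemes $\mathbf A$ and $\mathbf B$, where $Q$ is consistent with ME extension $q$. Suppose that $\mathbf K$ is an acyclic cover of $\mathbf A\cup\mathbf B$ in which each separator is a partial edge of $\mathbf A$. Then $P$ is $q$-consistent if and only if $P(K)$ is $q[K]$-consistent for all $K\in\mathbf K$.

*Proof.* Arrange $\mathbf K$ in an RI sequence. It splits $\mathbf A$ by Fact 2.1, and $q$ is Markov for it by Corollary 4.2. So Theorem 4.1 applies with $w=q$. □

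## 6. THE MINIMUM CROSS-ENTROPY EXTENSION PROBLEM

### 6.1. Local computation

We now reach the main theorem. Part (i) is Lemma 7.4 of [10]. Part (ii) contains Theorem 7.5 of [10], and it requires closedness only of the edge under consideration.

**Theorem 6.1.** Let $P$ and $Q$ be pdb's over $X$ with schemes $\mathbf A$ and $\mathbf B$. Suppose that $Q$ is consistent with ME extension $q$, and that $P$ is $q$-consistent with $q$-MCE extension $p$. Suppose that $\mathbf K$ is an acyclic cover of $\mathbf A\cup\mathbf B$ in which each separator is a partial edge of $\mathbf A$. Then $p$ is the product of its marginals on the edges of $\mathbf K$, and the following hold for each $K\in\mathbf K$.

(i) The marginal $p[K]$ is the $q[K]$-MCE extension of $P(K)$.

(ii) If $K$ is closed in $\mathbf B$, then $q[K]$ is the ME extension of $Q(K)$. Hence $p[K]$ is the MCE extension of $P(K)$ with respect to the ME extension of $Q(K)$.

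*Proof.* Arrange $\mathbf K$ in an RI sequence. By Fact 2.1 and Corollary 4.2, Theorem 4.1 applies to $P$ with $w=q$. This gives the product formula and (i).

If $K$ is closed in $\mathbf B$, Fact 2.2 gives an RI sequence that begins with $K$ and splits $\mathbf B$. Apply Theorem 4.1 to this sequence and to $Q$, with $w=u$. It shows that $q[K]$ is the $u[K]$-MCE extension of $Q(K)$, that is, its ME extension. □

**Example 6.2.** The two sequences in the proof may differ. Let $\mathbf A=\{ab,ac,bc,bd,cd\}$, $\mathbf B=\{ab,ac,cd\}$ and $\mathbf K=\{abc,bcd\}$. The sequence $(abc,bcd)$ splits $\mathbf A$ and gives (i) for both edges. It does not split $\mathbf B$, because $bc$ is not a partial edge of $\mathbf B$. The edge $abc$ is nevertheless closed in $\mathbf B$, and the sequence $(abc,cd)$ gives (ii) for it.

**Remark 6.3.** The proof of Lemma 7.4 in [10] recognizes an MCE extension by the fact that, on its own support, it equals the prior times a product of edge potentials [10, Theorem 3.5]. When zeros occur, this condition alone is not sufficient. Take two binary variables, uniform one-variable marginals and the prior $u$. The distribution with mass $1/2$ at $(0,0)$ and at $(1,1)$ is an extension and equals $2u$ on its support, yet the MCE extension is $u$.

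Csiszár's criterion [3] also requires the candidate to dominate every feasible distribution. A proof through potentials must therefore check in addition that $p[K]$ dominates all of $E(P(K),q[K])$. Identity (2) needs no such step, since it compares the candidate with every feasible distribution, whatever its support.

### 6.2. Tree-representation

The remaining structural result of [10] on MCE extensions, Theorem 7.2 there, puts no condition on separators. It is not needed for Theorem 6.1. For completeness we prove it too, using a perturbation argument in the manner of [3] in place of the convergence of iterative proportional fitting.

**Theorem 6.4.** Let $P$, $Q$, $p$ and $q$ be as in Theorem 6.1. Let $\mathbf C$ be any hypergraph on $X$ that has every edge of $\mathbf A\cup\mathbf B$ as a partial edge. Then $p$ is the ME extension of $\{p[C]:C\in\mathbf C\}$. If $\mathbf C$ is acyclic, then $p$ is the product of these marginals.

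*Proof.* Let $r$ be an extension of $\{p[C]:C\in\mathbf C\}$, and put $d=r-p$. Then $r$ extends $P$, and $d$ has zero marginals on the edges of $\mathbf B$. Outside $\|q\|$ we have $d=r\ge0$. So $q+\varepsilon d$ is an extension of $Q$ for small $\varepsilon>0$, and
$$\mathcal H(q+\varepsilon d)-\mathcal H(q)=\Big(\sum_{x\notin\|q\|}r(x)\Big)\,\varepsilon\log\frac1\varepsilon+O(\varepsilon).$$
The left side is at most $0$, so $r$ is dominated by $q$.

It follows that $q+\varepsilon d$ extends $Q$ for small $\varepsilon$ of either sign. The derivative of its entropy at $\varepsilon=0$ must vanish, which gives $\sum_{x\in\|q\|}d(x)\log q(x)=0$. Consequently
$$\mathcal H(p)-\mathcal H(r)=\mathcal D(r:q)-\mathcal D(p:q)\ge0.$$
The last assertion follows from Corollary 4.2. □

## 7. CONCLUSIONS

When the prior is Markov and the marginals on the overlaps are prescribed, local solutions can be chosen independently, and all the variable terms of (2) can be minimized at once. Three uses of this observation prove Malvestuto's theorem. Applied to the marginals of $q$ on the cover, it shows that $q$ is Markov. Applied to $P$ with prior $q$, it localizes the MCE extension. Applied to $Q$ around a closed set, it localizes the prior. We have not revisited the construction of suitable covers or the algorithms for the local problems, for which we refer to [10].
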